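# SHARP MINIMAX RATES FOR LIPSCHITZ FUNCTIONALS UNDER UNKNOWN NONLINEAR SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study regression of a bounded Lipschitz functional whose input is the image of an infinite-dimensional Gaussian under an unknown nonlinear map, called the sensor. The Gaussian has covariance eigenvalues of order $j^{-\tau}$, $\tau>1$. For Hilbert-valued sensors of Hölder smoothness $s\in[1,2]$, the minimax squared risk from $m$ labeled and $n$ unlabeled readings has order
$$[\log(m+2)]^{-(\tau+1)}+[\log(m+n+2)]^{-s\tau}.$$
The first term is the known-law rate. Labeled data alone therefore attain that rate exactly when $s\ge 1+1/\tau$. Below this threshold, superpolynomially many unlabeled readings are needed. At $s=1$, the full penalty is incurred by sensors arbitrarily close to isometries. If such sensors take values in $C[0,1]$, the sharp exponent of the second term falls from $\tau$ to $\tau-1$. We also determine the minimax Wasserstein rates for estimating the law of the readings. The lower bounds fold one latent coordinate into a direction whose sign the sample does not reveal. The upper bounds estimate the law and then cover the target class under the estimate.

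## 1 INTRODUCTION

A random curve or field is usually recorded by an imperfectly known instrument. Even when the underlying object is Gaussian, the recorded one then has an unknown, non-Gaussian law. For a latent variable uniform on a finite-dimensional cube, an instrument that changes distances by a bounded factor is harmless. Nearest-neighbor regression is rate optimal there, and its analysis uses distances only up to constants.

Infinite-dimensional Gaussian inputs behave differently. Anonymous (2027), which we call the source paper, proves that bounded Lipschitz functionals have minimax squared risk of order $(\log m)^{-(\tau+1)}$. This is smaller, by a factor $(\log m)^2$, than the squared distance from a test input to the training set. The gain comes from the Hermite basis of the input law. The source paper also shows that the gain survives an unknown covariance, which amounts to an unknown *linear* instrument.

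We ask how far from linear the instrument can be before the gain is lost. For Hilbert-valued readings, the answer is a smoothness threshold: the derivative must be Hölder continuous with exponent $1/\tau$. Preserving distances almost exactly is not enough.

**The quantitative gap.** Take $\tau=2$, as for Brownian paths, and let the sensor preserve every distance to within one percent. From $m$ labeled readings, the minimax expected norm error has order
$$
\begin{cases}
(\log m)^{-3/2}&\text{if the law of the readings is known},\\
(\log m)^{-1}&\text{if it is unknown and the readings lie in a Hilbert space},\\
(\log m)^{-1/2}&\text{if it is unknown and the readings lie in }C[0,1].
\end{cases}
$$
Restoring the first order takes $\exp\Theta((\log m)^{3/2})$ unlabeled readings in the second case and $\exp\Theta((\log m)^{3})$ in the third. These sensors are noiseless and injective, so the penalty comes entirely from not knowing the law.

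Section 2 discusses earlier work. Sections 3–4 give the Hilbert-space theorem and the ideas behind it. Sections 5–6 treat sup-norm readings and estimation of the law. Appendices A–E contain the proofs.

## 2 Related Work

**Gaussian functional and operator learning.** Adcock, Maier and Parhi (2026) suggested the norm order $(\log m)^{-\tau/2}$ for Lipschitz operators. For known product laws, Liu (2026) proves squared-risk exponents $\tau+1$ for scalar responses, $\tau$ for Hilbert-valued responses, and $\tau-1$ for deterministic designs. Here all three exponents arise with scalar responses and iid designs. Our two-slope Hermite weights follow Liu's Proposition 2, which contains the Lipschitz case of our approximation lemma. Liu's lower bound also uses tensor-product features and a reflection of their unobserved part. We hide such features in the input law, and use a fold to turn them into uncertainty about a scalar.

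**Unknown input laws.** The source paper and Adcock, Griebel and Maier (2026) allow an unknown Gaussian covariance. Bizeul and Klartag (2025) analyze polynomial least squares under unknown log-concave laws on $\mathbb R^d$. Our laws need not be log-concave or have independent coordinates.

**The value of unlabeled data.** Learning from a cover under a known law goes back to Benedek and Itai (1991). Dudley et al. (1994) and Golovnev et al. (2019) separate known-law from unknown-law classification. Singh et al. (2008) and Niyogi (2013) obtain separations by tying the target class to clusters or manifolds of the input law. Göpfert et al. (2019) ask, for classification, whether finitely many unlabeled points can improve the minimax rate over a fixed family that does not relate marginals to labelings. Our families do so for squared-loss regression, and we determine the rate for every pair of sample sizes.

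**Wasserstein estimation.** Lei (2020) bounds the error of empirical measures in function spaces. Stéphanovitch et al. (2023) obtain minimax rates for smooth images of a finite-dimensional latent law. Our law estimator combines a standard PCA bound (Blanchard et al., 2007) with selection by pairwise tests, in the manner of Yatracos (1985) and Baraud (2021).

## 3 Problem setup and main result

Let $H=\ell^2$ and fix $\tau>1$, $0<c_\lambda\le C_\lambda$ and $L>1$. The latent law is
$$\mu=\mathcal L(X),\qquad X=\sum_{j\ge1}\sqrt{\lambda_j}Z_je_j,\qquad Z_j\overset{\rm iid}\sim N(0,1),\qquad c_\lambda j^{-\tau}\le\lambda_j\le C_\lambda j^{-\tau}.$$
Readings take values in a separable real Banach space $B$. We use three classes of sensors $T:H\to B$.

| Class | Condition for all $x,y\in H$ |
|---|---|
| $\mathcal T_1(B)$ | $\lVert T(x)-T(y)\rVert\le L\lVert x-y\rVert$ |
| $\mathcal T_s(B)$, $1<s\le2$ | $T\in\mathcal T_1(B)$ is Fréchet differentiable and $\lVert DT(x)-DT(y)\rVert_{\rm op}\le L\lVert x-y\rVert^{s-1}$ |
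| $\mathcal T_{\rm iso}(B)$ | $\lVert x-y\rVert\le\lVert T(x)-T(y)\rVert\le L\lVert x-y\rVert$ |

Write $\nu_T$ for the law of $T(X)$. The target class does not depend on the sensor:
$$\mathcal F(B)=\{g:B\to[-1,1]:\operatorname{Lip}(g)\le1\}.$$
The learner receives $N=m+n$ independent readings $U_t\sim\nu_T$. The first $m$ carry labels $Y_t=g(U_t)+\xi_t$, with independent $N(0,1)$ noise. A predictor is a Borel function of the data, an independent seed and a test reading. It may depend on $\mu$ and $L$. For a sensor class $\mathcal T$, put
$$R_{m,n}(\mathcal T)=\inf_{\widehat g}\sup_{T\in\mathcal T,\,g\in\mathcal F(B)}\mathbb E\|\widehat g-g\|_{L^2(\nu_T)},$$
and define $Q_{m,n}(\mathcal T)$ in the same way with the norm squared. Jensen's inequality gives $R_{m,n}^2\le Q_{m,n}$.

Throughout, $\varepsilon_m=1/\log(m+2)$. Constants $c,C$ and those implicit in $\asymp$ depend only on $\tau,c_\lambda,C_\lambda,L$.

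**Theorem 1 (Hilbert-valued readings).** *For $1\le s\le2$ and all integers $m\ge1$, $n\ge0$,*
$$Q_{m,n}(\mathcal T_s(H))\asymp R_{m,n}(\mathcal T_s(H))^2\asymp\varepsilon_m^{\tau+1}+\varepsilon_{m+n}^{s\tau}.\tag{1}$$
*One predictor attains these orders for all $s$. The class $\mathcal T_{\rm iso}(H)$ has the same orders as $\mathcal T_1(H)$. If $\nu_T$ is supplied to the learner, the order in (1) becomes $\varepsilon_m^{\tau+1}$ for each of these classes.*

Comparing the two terms in (1) gives the following.

**Corollary 2 (threshold and unlabeled budget).** *Let $m\to\infty$. With $n=0$, the known-law order is attainable over $\mathcal T_s(H)$ if and only if $s\ge1+1/\tau$. For $s<1+1/\tau$, it is attainable if and only if $\log n$ is at least of order $(\log m)^{(\tau+1)/(s\tau)}$.*

Knowing $\mu$ does not reveal the mean or covariance of the readings. Affine members of $\mathcal T_2(H)$ already produce every Gaussian law whose ordered eigenvalues are at most $L^2c_\lambda j^{-\tau}$. Theorem 1 thus extends the unknown-covariance theorem of the source paper.

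For $T\in\mathcal T_{\rm iso}(B)$, every $f\in\mathcal F(H)$ equals $g\circ T$ for some $g\in\mathcal F(B)$, by McShane extension and clipping. Our lower bounds for this class use only such targets. Its rates therefore also hold when the labels are $f(X)+\xi$ with $f\in\mathcal F(H)$.

Table 1: Minimax squared risk. The first row is due to the source paper.

| Readings | Sensor | Order |
|---|---|---|
| Centered Gaussian, known spectral envelope | Unknown, linear | $\varepsilon_m^{\tau+1}$ |
| In $H$ | Unknown, smoothness $s$ | $\varepsilon_m^{\tau+1}+\varepsilon_{m+n}^{s\tau}$ |
| In $H$ | Unknown, nearly isometric | $\varepsilon_m^{\tau+1}+\varepsilon_{m+n}^{\tau}$ |
| In $C[0,1]$ | Unknown, nearly isometric | $\varepsilon_m^{\tau+1}+\varepsilon_{m+n}^{\tau-1}$ |

## 4 Proof overview

### 4.1 Lower bound via folds with hidden signs

We start from a field of unit vectors whose supports rarely meet. Put
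$$E_2=\ell^2,\qquad h_2=k^{-\tau/2},\qquad E_\infty=c_0,\qquad h_\infty=k^{-(\tau-1)/2}.$$

**Lemma 3 (localized unit fields).** *For each integer $k\ge1$ and $q\in\{2,\infty\}$, there is a map $\phi:H\to E_q$, depending only on $x_2,\dots,x_{k+1}$, whose values are finitely supported unit vectors. It satisfies $\operatorname{Lip}(\phi)\le C/h_q$ and*
$$\mu\{y:\operatorname{supp}\phi(y)\cap\operatorname{supp}\phi(x)\ne\emptyset\}\le e^{-k}\qquad\text{for every }x\in H.\tag{2}$$
*For $q=2$, it is smooth and $\|D^2\phi\|\le C/h_2^2$ everywhere.*

Attach independent signs to the coordinates of $\phi$, and call the result $u(x)$. When $k$ is slightly larger than $\log N$, the sample cannot distinguish $u(x)$ from $-u(x)$ at most test points.

Our sensors replace the first latent axis by a curve in the plane spanned by $e_1$ and $u(x)$. On a fixed fraction of the axis, the curve runs parallel to $u(x)$. Two mirror-image values of $x_1$ then give the same reading under opposite signs, so an odd function of the displacement cannot be predicted. A logarithmic spiral turns the curve through the required right angle with arbitrarily small distortion.

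### 4.2 Upper bound via estimation of the law

A single set of $e^{O(k)}$ Hermite polynomials approximates scalar Lipschitz functions with squared error $O(k^{-(\tau+1)})$. The same set approximates Hilbert-valued sensors of smoothness $s$ with squared error $O(k^{-s\tau})$. These are the two terms of (1).

The latent inputs are unobserved, so the coefficients of $T$ cannot be estimated by sample averages. We estimate only its law. PCA locates the range of the polynomial approximation, and tests built from Kantorovich potentials select among polynomial images of $\mu$ in that range.

For every $1$-Lipschitz function $g$, coupling gives
$$\big|\|g\|_{L^2(\nu)}-\|g\|_{L^2(\nu')}\big|\le W_2(\nu,\nu').\tag{3}$$
A cover of $\mathcal F(B)$ under the estimated law is therefore a slightly coarser cover under the true law. The labels are used only to select an element of this cover.

## 5 Sup-norm readings

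The sensor approximation in Section 4.2 uses the Hilbert norm. In the sup norm, Lemma 3 allows folds that are larger by a factor $\sqrt k$.

**Theorem 4 (general reading spaces).** *For every separable Banach space $B$ and all $m\ge1$, $n\ge0$,*
$$Q_{m,n}(\mathcal T_1(B))\le C\{\varepsilon_m^{\tau+1}+\varepsilon_{m+n}^{\tau-1}\}.$$
*For $B=C[0,1]$, this is the order of both $Q_{m,n}$ and $R_{m,n}^2$, over $\mathcal T_1(B)$ and over $\mathcal T_{\rm iso}(B)$. If $\nu_T$ is supplied, both statements hold with the second term deleted.*

With $n=0$, an arbitrarily small fixed distortion thus removes the whole factor $(\log m)^2$ gained by Hermite estimation.

## 6 Recovering the law of the readings

For $p\in\{1,2\}$, let $\mathcal W_{N,p}(\mathcal T)=\inf_{\widehat\nu}\sup_{T\in\mathcal T}\mathbb E\,W_p(\widehat\nu,\nu_T)$, where $\widehat\nu$ uses $N$ unlabeled readings.

**Theorem 5 (Wasserstein rates).** *For $N\ge1$, $p\in\{1,2\}$ and $1\le s\le2$,*
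$$\mathcal W_{N,p}(\mathcal T_s(H))\asymp\varepsilon_N^{s\tau/2},\qquad\mathcal W_{N,p}(\mathcal T_1(C[0,1]))\asymp\varepsilon_N^{(\tau-1)/2}.$$
*Intersecting either class with $\mathcal T_{\rm iso}$ leaves its order unchanged.*

Every law with at most $N$ atoms is at $W_1$-distance at least $c\varepsilon_N^{(\tau-1)/2}$ from $\mu$ (Appendix B.5). The empirical measure is therefore suboptimal for Hilbert-valued readings, even at $s=1$. It is rate optimal in $C[0,1]$.

## 7 Conclusion

For Hilbert-valued images of a Gaussian, an unknown input law leaves the regression rate unchanged exactly when the sensor has smoothness at least $1+1/\tau$. The additional risk term has the order of the squared minimax Wasserstein error for estimating that law.

Two questions remain open. First, for $1<s<1+1/\tau$, our regression lower bound uses injective sensors that contract one coordinate. We do not determine the regression rate over $\mathcal T_s(H)\cap\mathcal T_{\rm iso}(H)$ in this range. Second, our estimators search exponentially large nets, and we do not know whether the Hilbert-space rates are attainable in polynomial time.

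## A Localized unit fields

We prove Lemma 3. Put $z_j=x_{j+1}/\sqrt{\lambda_{j+1}}$ for $1\le j\le k$. The linear map $x\mapsto z$ sends $\mu$ to $N(0,I_k)$ and has norm at most $c_\lambda^{-1/2}(2k)^{\tau/2}$. We construct $\phi$ as a function of $z$.

### A.1 The Hilbert norm

Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(t-i)^2=1$. The curve $\psi(t)=(\chi(8t-i))_{i\in\mathbb Z}$ lies on the unit sphere of $\ell^2(\mathbb Z)$. Hence $\psi'\perp\psi$. Also $\|\psi'\|,\|\psi''\|\le K$ for an absolute constant $K$. Define
$$\phi(z)=\psi(z_1)\otimes\cdots\otimes\psi(z_k)\in\ell^2(\mathbb Z^k).$$
The vectors $\partial_j\phi$ are pairwise orthogonal, because each inner product contains a factor $\langle\psi',\psi\rangle$. For the same reason, so are the vectors $\partial_i\partial_j\phi$ with $i<j$. Thus
$$\|D\phi[v]\|\le K|v|,\qquad\|D^2\phi[v,v]\|\le K|v|^2+2K^2\Big(\sum_{i<j}v_i^2v_j^2\Big)^{1/2}\le(K+2K^2)|v|^2.$$
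Polarization and the chain rule give the stated derivative bounds in $x$.

The supports at $z$ and $z'$ can meet only if $|z_j-z'_j|<1/4$ for all $j$. An interval of length $1/2$ has standard Gaussian measure at most $1/(2\sqrt{2\pi})<e^{-1}$. This proves (2).

### A.2 The sup norm

Let $b=\sqrt k/20$ and let $\{w_i\}$ be a maximal $b$-separated subset of $\mathbb R^k$. Define
$$\phi_i(z)=\min\{1,(2-|z-w_i|/b)_+\}.$$
Separation makes the support finite, and maximality gives $\|\phi(z)\|_\infty=1$. The Lipschitz constant is at most $1/b$ in $z$, hence at most $C/h_\infty$ in $x$.

Supports can meet only if $|z-z'|<\sqrt k/5$. A ball of that radius has volume at most $(2\pi e/25)^{k/2}$. Its Gaussian measure is therefore at most $(\sqrt e/5)^k<e^{-k}$. ∎

## B Lower bounds

### B.1 Unvisited signs

Take $k=\lceil\log(2N)\rceil\asymp1/\varepsilon_N$ and the field $\phi$ from Lemma 3. Let $\sigma=(\sigma_i)$ be independent uniform signs, and put $u_\sigma(x)=(\sigma_i\phi_i(x))_i$. Each $u_\sigma$ satisfies the same bounds as $\phi$.

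Our sensors take values in the Euclidean direct sum $H\oplus_2E_q$. For $q=2$, this space is linearly isometric to $H$. For $q=\infty$, it is separable, so it embeds linearly and isometrically in $C[0,1]$ by the Banach–Mazur theorem.

Generate the readings from latent inputs $X^{(1)},\dots,X^{(N)}$ independent of $\sigma$. Define
$$V=\bigcup_{t\le N}\operatorname{supp}\phi(X^{(t)}),\qquad\Omega=\{x:\operatorname{supp}\phi(x)\cap V=\emptyset\}.$$
Let $\bar\sigma$ agree with $\sigma$ on $V$ and with $-\sigma$ elsewhere. Conditionally on the latent inputs, $\bar\sigma$ has the same law as $\sigma$. By (2), every realization satisfies
$$u_{\bar\sigma}(X^{(t)})=u_\sigma(X^{(t)})\ \ (t\le N),\qquad u_{\bar\sigma}=-u_\sigma\ \text{ on }\Omega,\qquad\mu(\Omega)\ge\tfrac12.\tag{B.1}$$
Membership in $\Omega$ does not depend on $x_1$.

### B.2 Mirror images

For continuous $\alpha,\beta:\mathbb R\to\mathbb R$ and $\kappa>0$, consider
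$$T_\sigma(x)=\kappa\big((\alpha(x_1),x_2,x_3,\dots),\ \beta(x_1)u_\sigma(x)\big).\tag{B.2}$$

**Lemma B.1.** *Suppose that every $T_\sigma$ belongs to $\mathcal T$, and that $f:\mathbb R\to[-1,1]$ satisfies*
$$|f(x_1)-f(y_1)|\le\|T_\sigma(x)-T_\sigma(y)\|\qquad\text{for all }x,y,\sigma.\tag{B.3}$$
*Let $\omega\le N(0,\lambda_1)$ be a measure preserved by a measurable involution $t\mapsto\bar t$. Suppose that, $\omega$-almost everywhere,*
$$\alpha(\bar t)=\alpha(t),\qquad\beta(\bar t)=-\beta(t),\qquad f(\bar t)=-f(t).$$
*Then $R_{m,n}(\mathcal T)\ge\|f\|_{L^2(\omega)}/\sqrt2$.*

*Proof.* Regard $f$ as a function on $H$ through the first coordinate. By (B.3), McShane extension and clipping, there is $g_\sigma\in\mathcal F(B)$ with $g_\sigma\circ T_\sigma=f$. The labels generated by $(T_\sigma,g_\sigma)$ do not depend on $\sigma$.

Fix the latent inputs, label noise and seed. By (B.1), $\sigma$ and $\bar\sigma$ generate the same data, hence the same predictor $\widehat g$. Its loss under $\sigma$ is $e(\sigma)=\|\widehat g\circ T_\sigma-f\|_{L^2(\mu)}$.

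Let $\mu_0\le\mu$ be the product of $\omega$ and the law of $(X_j)_{j\ge2}$, restricted to $\Omega$. It is invariant under $x\mapsto\bar x=(\bar x_1,x_2,\dots)$. Moreover, $T_{\bar\sigma}(\bar x)=T_\sigma(x)$ for $\mu_0$-almost every $x$. Therefore
$$
e(\sigma)+e(\bar\sigma)\ge\|\widehat g\circ T_\sigma-f\|_{L^2(\mu_0)}+\|\widehat g\circ T_\sigma+f\|_{L^2(\mu_0)}\ge2\|f\|_{L^2(\mu_0)}\ge\sqrt2\,\|f\|_{L^2(\omega)}.
$$
The two losses have the same expectation, and the worst-case risk dominates the average over $\sigma$. ∎

The proof is unchanged if the labels are noiseless and the learner is given $f$ and all latent training inputs.

### B.3 Sensors of smoothness $s$

Take $q=2$, $h=h_2\le1$ and $r=\delta h^s$, where $\delta\in(0,1]$ is a small constant. In (B.2), set
$$\kappa=1,\qquad\alpha=0,\qquad\beta(t)=r\tanh t,\qquad f=\beta/2.$$
The map $v(x)=\tanh(x_1)u_\sigma(x)$ satisfies $\|Dv\|\le C/h$ and $\|D^2v\|\le C/h^2$. Hence
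$$\|Dv(x)-Dv(y)\|\le\frac{2C}{h}\min\Big\{1,\frac{\|x-y\|}h\Big\}\le2Ch^{-s}\|x-y\|^{s-1}.\tag{B.4}$$
Also $\operatorname{Lip}(T_\sigma)\le1+C\delta$. Since $L>1$, a small enough $\delta$ ensures that $T_\sigma\in\mathcal T_s(H)$ and $r\operatorname{Lip}(u_\sigma)\le1$.

Because $u_\sigma$ has unit norm and does not depend on $x_1$,
$$|\beta(x_1)-\beta(y_1)|\le\|\beta(x_1)u_\sigma(x)-\beta(y_1)u_\sigma(y)\|+r\|u_\sigma(x)-u_\sigma(y)\|\le2\|T_\sigma(x)-T_\sigma(y)\|.$$
This verifies (B.3). Lemma B.1, with $\omega=N(0,\lambda_1)$ and $\bar t=-t$, gives
$$R_{m,n}(\mathcal T_s(H))\ge c\,\varepsilon_N^{s\tau/2}.\tag{B.5}$$

### B.4 Nearly isometric sensors

Put $\eta=(L-1)/(2L+2)$ and $\kappa=1/(1-2\eta)$, so that $\kappa(1+2\eta)=L$. We use a periodic version of the logarithmic spiral map of John (1961). Define $\Psi:\mathbb C\to\mathbb C$ by
$$\Psi(2l+w)=2l+we^{\mathrm i\vartheta(|w|)}\quad(l\in\mathbb Z,\ |w|\le1),\qquad\vartheta(y)=\min\{\pi/2,\ \eta\log(1/y)\},$$
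and let $\Psi$ be the identity outside these discs. It is continuous because $\vartheta(1)=0$. For $0<|w|\le|w'|\le1$,
$$|\Psi(w)-\Psi(w')|\le|w-w'|+\eta|w|\log(|w'|/|w|)\le(1+\eta)|w-w'|.$$
Splitting line segments at the disc boundaries shows that $\Psi$ is globally $(1+\eta)$-Lipschitz. Its inverse has the same form with $-\vartheta$, and obeys the same bound.

For either value of $q$, choose $r=\delta h_q\le1$, with $\delta$ small enough that $r\operatorname{Lip}(\phi)\le\eta$. Define
$$\alpha(t)+\mathrm i\beta(t)=r\Psi(t/r),\qquad f(t)=\frac r\pi\sin\frac{\pi t}r.$$
Then $|\beta|\le r$. The difference $\kappa^{-1}\{T_\sigma(x)-T_\sigma(y)\}$ is the sum of
$$\big((\alpha(x_1)-\alpha(y_1),x_2-y_2,\dots),\ (\beta(x_1)-\beta(y_1))u_\sigma(x)\big)\quad\text{and}\quad\big(0,\ \beta(y_1)(u_\sigma(x)-u_\sigma(y))\big).$$
The first vector has squared norm $r^2|\Psi(x_1/r)-\Psi(y_1/r)|^2+\sum_{j\ge2}(x_j-y_j)^2$. Its norm therefore lies between $(1-\eta)\|x-y\|$ and $(1+\eta)\|x-y\|$. The second has norm at most $\eta\|x-y\|$. Thus $T_\sigma\in\mathcal T_{\rm iso}$, and (B.3) follows because $f$ is $1$-Lipschitz.

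Let $y_0=e^{-\pi/(2\eta)}$. At $t=r(2l+y)$ with $|y|\le y_0$,
$$\alpha(t)=2lr,\qquad\beta(t)=ry,\qquad f(t)=(r/\pi)\sin(\pi y).$$
The reflection $\bar t=r(2l-y)$ therefore has the symmetries required in Lemma B.1.

Keep the intervals with $|l|\le1/r$. There are at least $1/r$ of them, and they are disjoint subsets of $[-3,3]$. On $[-3,3]$, the density of $N(0,\lambda_1)$ is at least $p_0=(2\pi C_\lambda)^{-1/2}e^{-9/(2c_\lambda)}$. Let $\omega$ be $p_0$ times Lebesgue measure on their union. Then
$$\|f\|_{L^2(\omega)}^2\ge\frac{p_0r^2}{\pi^2}\int_{-y_0}^{y_0}\sin^2(\pi y)\,dy\ge cr^2.$$
Taking $q=2$ and $q=\infty$ in turn gives
$$R_{m,n}(\mathcal T_{\rm iso}(H))\ge c\,\varepsilon_N^{\tau/2},\qquad R_{m,n}(\mathcal T_{\rm iso}(C[0,1]))\ge c\,\varepsilon_N^{(\tau-1)/2}.\tag{B.6}$$

### B.5 Wasserstein lower bounds

Now take $T_\sigma(x)=(x,ru_\sigma(x))$ with $r=\delta h_q^s$, where $s=1$ if $q=\infty$. For small $\delta$, Lemma 3 and the calculation in (B.4) give $T_\sigma\in\mathcal T_s\cap\mathcal T_{\rm iso}$ and $r\operatorname{Lip}(\phi)\le1$. For $x\in\Omega$ and any $y\in H$,
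$$\|T_\sigma(x)-T_{\bar\sigma}(y)\|\ge\max\{\|x-y\|,\ 2r-\|x-y\|\}\ge r.$$
Hence $W_1(\nu_{T_\sigma},\nu_{T_{\bar\sigma}})\ge r/2$. The two sensors give the same readings, so the triangle inequality and averaging over $\sigma$ bound the minimax $W_1$ risk below by $r/4$. Since $W_2\ge W_1$, this proves the lower bounds of Theorem 5.

For the remark after Theorem 5, take $q=\infty$ and form $\Omega$ from any $N$ given atoms. Each $x\in\Omega$ and each atom $y$ satisfy $\|\phi(x)-\phi(y)\|\ge1$, so $\|x-y\|\ge ch_\infty$. At least half of the mass of $\mu$ must be moved this far.

### B.6 The label term

Theorem 1 of the source paper concerns estimators that know $\mu$ and use $m$ passive unit-noise pairs and an independent seed. It states that their worst-case expected $L^2(\mu)$ error over $\mathcal F(H)$ is at least $c\varepsilon_m^{(\tau+1)/2}$.

For $B=H$ or $C[0,1]$, fix and reveal a linear isometry $T:H\to B$. It belongs to every sensor class, and each $f\in\mathcal F(H)$ has the form $g\circ T$ with $g\in\mathcal F(B)$. The unlabeled readings can be included in the seed. Consequently, even when the law is supplied,
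$$R_{m,n}\ge c\,\varepsilon_m^{(\tau+1)/2}.\tag{B.7}$$

## C Hermite approximation of targets and sensors

Let $H_\gamma$ be the orthonormal product Hermite basis of $L^2(\mu)$, indexed by finitely supported multi-indices. For a Hilbert-valued $S$, write $S_\gamma=\mathbb E[S(X)H_\gamma(X)]$, and let $\|S\|_\mu$ be its $L^2(\mu)$ norm. For an integer $k\ge1$, put
$$\theta=\frac{\tau-1}{\tau+1},\qquad w(y)=\min\{y^\tau,y^\theta\},\qquad t_j=\frac{w(j/k)}k,\qquad\Lambda_k=\{\gamma:\langle t,\gamma\rangle\le2\}.$$
Let $\Pi_kS=\sum_{\gamma\in\Lambda_k}S_\gamma H_\gamma$.

**Lemma C.1.** *There is $A=A(\tau)$ such that $|\Lambda_k|\le e^{Ak}$. Moreover:*

1. *If $f:H\to[-1,1]$ is $L$-Lipschitz, then $\|f-\Pi_kf\|_\mu^2\le Ck^{-(\tau+1)}$.*
2. *If $E$ is a separable Hilbert space and $S\in\mathcal T_s(E)$, then $\|S-\Pi_kS\|_\mu^2\le Ck^{-s\tau}$.*

*Proof.* Since $w$ is increasing,
$$\log|\Lambda_k|\le2k+\log\sum_\gamma e^{-k\langle t,\gamma\rangle}=2k-\sum_j\log(1-e^{-w(j/k)})\le k\Big(2-\int_0^\infty\log(1-e^{-w(y)})\,dy\Big).$$
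The integral is finite, which proves the count.

For part 1, equation (8) of the source paper, applied to $f/L\in\mathcal F(H)$, states that
$$\sum_\gamma\Big(\sum_j\gamma_j/\lambda_j\Big)f_\gamma^2\le L^2.$$
Since $t_j\le C_\lambda k^{-(\tau+1)}/\lambda_j$ and $\langle t,\gamma\rangle>2$ outside $\Lambda_k$, the claim follows.

For part 2, the inequality $\tau-\theta>1$ gives
$$v_k:=\sum_jt_j\lambda_j\le C_\lambda k^{-\tau}\int_0^\infty\min\{1,y^{\theta-\tau}\}\,dy\le Ck^{-\tau}.$$
The partial derivative $G=\partial_jS$ exists almost everywhere and has norm at most $L$. Gaussian integration by parts in coordinate $j$ gives
$$\gamma_j\|S_\gamma\|^2=\lambda_j\|G_{\gamma-e_j}\|^2\qquad(\gamma_j\ge1).\tag{C.1}$$
We claim that
$$\sum_{\langle t,\gamma\rangle>1}\|G_\gamma\|^2\le L^2(2v_k)^{s-1}.\tag{C.2}$$
For $s=1$, this follows from Parseval's identity. For $s>1$, take an independent copy $X'$ of $X$ and set $\widetilde X_i=e^{-t_i}X_i+(1-e^{-2t_i})^{1/2}X_i'$. Then $\mathbb E\|X-\widetilde X\|^2\le2v_k$. Mehler's formula, Hölder continuity of $G$ and Jensen's inequality give
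$$2\sum_\gamma(1-e^{-\langle t,\gamma\rangle})\|G_\gamma\|^2=\mathbb E\|G(X)-G(\widetilde X)\|^2\le L^2(2v_k)^{s-1}.$$
As $2(1-e^{-1})>1$, this proves (C.2).

Every $\gamma\notin\Lambda_k$ satisfies $\sum_j\min\{t_j,1\}\gamma_j\ge1$. If also $t_j\le1$ and $\gamma_j\ge1$, then $\langle t,\gamma-e_j\rangle>1$. By (C.1) and (C.2),
$$\|S-\Pi_kS\|_\mu^2\le\sum_j\min\{t_j,1\}\sum_{\gamma\notin\Lambda_k}\gamma_j\|S_\gamma\|^2\le L^2v_k(2v_k)^{s-1}+L^2\sum_{j:\,t_j>1}\lambda_j.$$
Finally, $t_j>1$ forces $j>k^{1+1/\theta}=k^{2\tau/(\tau-1)}$. The last sum is therefore at most $Ck^{-2\tau}\le Ck^{-s\tau}$. ∎

## D Estimation of the reading law

### D.1 Selection in quadratic Wasserstein distance

**Lemma D.1.** *Let $\rho_1,\dots,\rho_J$ be given laws on a closed Euclidean ball $K$ of radius $b$. From $M$ independent draws of an arbitrary law $\rho$ on $K$, one can select an index $\widehat\jmath$ with*
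$$\mathbb E\,W_2^2(\rho_{\widehat\jmath},\rho)\le10\min_jW_2^2(\rho_j,\rho)+Cb^2\sqrt{\log(2J)/M}.$$

*Proof.* Fix an ordered pair $(i,j)$. Kantorovich duality (Villani, 2009, Theorem 5.10) supplies continuous $\varphi,\psi$ on $K$ with
$$\varphi(x)+\psi(y)\le|x-y|^2,\qquad\int\varphi\,d\rho_i=W_2^2(\rho_i,\rho_j),\qquad\int\psi\,d\rho_j=0.$$
Put $F_{ij}(z)=\min_{y\in K}\{2|z-y|^2-\psi(y)\}$. Its oscillation on $K$ is at most $8b^2$. For $x,y,z\in K$,
$$\varphi(x)-2|x-z|^2\le F_{ij}(z)\le2|z-y|^2-\psi(y).$$
Integrating against optimal couplings gives
$$W_2^2(\rho_i,\rho_j)-2W_2^2(\rho,\rho_i)\le\int F_{ij}\,d\rho\le2W_2^2(\rho,\rho_j).\tag{D.1}$$

Let $\widehat F_{ij}$ be the sample mean of $F_{ij}$, and let $\widehat\jmath$ be the first minimizer of $\max_i\widehat F_{ij}$. Put $\Delta=\max_{i,j}|\widehat F_{ij}-\int F_{ij}\,d\rho|$. If $j_*$ attains $a=\min_jW_2(\rho_j,\rho)$, then (D.1) gives
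$$W_2^2(\rho_{j_*},\rho_{\widehat\jmath})-2a^2\le\max_i\widehat F_{i\widehat\jmath}+\Delta\le\max_i\widehat F_{ij_*}+\Delta\le2a^2+2\Delta.$$
Hence $W_2^2(\rho_{\widehat\jmath},\rho)\le10a^2+4\Delta$. Hoeffding's maximal inequality gives $\mathbb E\Delta\le Cb^2\sqrt{\log(2J)/M}$. ∎

### D.2 Hilbert-valued readings

**Proposition D.2.** *There is an estimator, not depending on $s$, such that $\mathbb E\,W_2^2(\widehat\nu,\nu_T)\le C\varepsilon_N^{s\tau}$ for all $T\in\mathcal T_s(H)$.*

*Proof.* If $U$ is a reading independent of $U_1$, then
$$\mathbb E\|U-U_1\|^4\le L^4\,\mathbb E\|X-X'\|^4\le C.\tag{D.2}$$
The point mass at $U_1$ therefore handles any bounded range of $N$. For larger $N$, keep $U_1$ as a center and form two further disjoint groups of size $M=\lfloor(N-1)/2\rfloor$. Set
$$k=\lfloor(\log M)/(4A)\rfloor\ge1,\qquad d=|\Lambda_k|\le M^{1/4},\qquad b=k^\tau.$$

*Step 1: locate the range.* Let $\Gamma=\mathbb E[(U-U_1)\otimes(U-U_1)\mid U_1]$, and let $\widehat\Gamma$ be its empirical version from the first group. Let $O:\mathbb R^d\to H$ be an isometry onto a leading $d$-dimensional eigenspace of $\widehat\Gamma$, and put $P=OO^*$. Resolving ties by Gram–Schmidt against the standard basis makes $O$ Borel.

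The map $\Pi_k(T-U_1)$ takes values in a subspace of dimension at most $d$. Its projector $P_*$ satisfies $\operatorname{tr}[\Gamma(I-P_*)]\le Ck^{-s\tau}$, by Lemma C.1. Since $\operatorname{tr}[\widehat\Gamma P]\ge\operatorname{tr}[\widehat\Gamma P_*]$,
$$\operatorname{tr}[\Gamma(P_*-P)]\le\operatorname{tr}[(\Gamma-\widehat\Gamma)(P_*-P)]\le2\sqrt d\,\|\Gamma-\widehat\Gamma\|_{\rm HS}.$$
By (D.2), $\mathbb E\|\Gamma-\widehat\Gamma\|_{\rm HS}^2\le C/M$. Thus
$$\mathbb E\|(I-P)(T-U_1)\|_\mu^2\le Ck^{-s\tau}+C\sqrt{d/M}.\tag{D.3}$$

*Step 2: truncate.* Let $\operatorname{clip}$ be the metric projection of $\mathbb R^d$ onto its centered ball of radius $b$. Put $S=O^*(T-U_1)\in\mathcal T_s(\mathbb R^d)$ and $\bar S=\operatorname{clip}\circ S$. Pointwise, $|S-\bar S|\le|S|^2/b$. So (D.2) gives
$$\mathbb E\|S-\bar S\|_\mu^2\le Ck^{-2\tau}.\tag{D.4}$$

*Step 3: select a law.* The range of $\Pi_k$ in $L^2(\mu;\mathbb R^d)$ has dimension $d^2$. Fix a $k^{-\tau}$-net $p_1,\dots,p_J$ of its centered ball of radius $b$, with $\log J\le d^2\log(3k^{2\tau})$. Let $\rho_j$ be the law of $\operatorname{clip}(p_j(X))$, and let $\rho$ be the law of $\bar S(X)$.

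Since $\|\Pi_k\bar S\|_\mu\le b$, some $p_j$ is within $k^{-\tau}$ of $\Pi_k\bar S$. Clipping is a contraction that fixes $\bar S$, so
$$W_2(\rho,\rho_j)\le\|\bar S-p_j\|_\mu\le\|S-\Pi_kS\|_\mu+\|S-\bar S\|_\mu+k^{-\tau}.$$
Conditionally on $U_1$ and the first group, the vectors $\operatorname{clip}(O^*(U_t-U_1))$ from the second group are iid with law $\rho$. Apply Lemma D.1 to them. Together with Lemma C.1 and (D.4), it yields
$$\mathbb E\,W_2^2(\rho_{\widehat\jmath},\rho)\le Ck^{-s\tau}+Ck^{2\tau}M^{-1/4}\sqrt{\log(6k^{2\tau})}.\tag{D.5}$$

Output the image $\widehat\nu$ of $\rho_{\widehat\jmath}$ under $z\mapsto U_1+Oz$. Then
$$W_2(\widehat\nu,\nu_T)\le W_2(\rho_{\widehat\jmath},\rho)+\|S-\bar S\|_\mu+\|(I-P)(T-U_1)\|_\mu.$$
Combine (D.3)–(D.5). Because $k\asymp1/\varepsilon_N$, each term containing a negative power of $M$ is at most $Ck^{-2\tau}$. ∎

### D.3 Arbitrary reading spaces

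The next bound is a standard quantization estimate; compare Lei (2020).

**Proposition D.3.** *For $T\in\mathcal T_1(B)$, the empirical measure $\nu_N$ satisfies $\mathbb E\,W_2^2(\nu_N,\nu_T)\le C\varepsilon_N^{\tau-1}$.*

*Proof.* If $\mu_N$ is the latent empirical measure, then $W_2(\nu_N,\nu_T)\le LW_2(\mu_N,\mu)$. Define $[x]$ by rounding the first $k$ coordinates of $x$ toward zero in $k^{-\tau/2}\mathbb Z$ and setting the others to zero. Then $\mathbb E\|X-[X]\|^2\le Ck^{1-\tau}$.

Let $p_v=\mathbb P([X]=v)$, with empirical version $\widehat p_v$. A coupling that leaves the common mass in place has squared cost at most $2\sum_v\|v\|^2|\widehat p_v-p_v|$. Therefore
$$\mathbb E\,W_2^2(\mu_N,\mu)\le Ck^{1-\tau}+CN^{-1/2}\sum_v\|v\|^2\sqrt{p_v}.$$
Put $y_j=(j/k)^{\tau/2}\in[k^{-\tau/2},1]$. Use independence of the coordinates, the bound $\|v\|^2\le\prod_j(1+v_j^2)$, and $\mathbb P(|Z_1|\ge y)\le e^{-y^2/2}$. For a constant $A'$, these give
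$$\sum_v\|v\|^2\sqrt{p_v}\le\prod_{j\le k}\sum_{i\in\mathbb Z}(1+i^2y_j^2)e^{-i^2y_j^2/(4C_\lambda)}\le\prod_{j\le k}\frac C{y_j}=C^k\Big(\frac{k^k}{k!}\Big)^{\tau/2}\le e^{A'k}.$$
Take $k=\max\{1,\lfloor(\log N)/(4A')\rfloor\}$. ∎

## E Regression and completion of the theorems

### E.1 From an estimated law to a predictor

**Proposition E.1.** *Let $\widehat\nu$ be a random law on $B$ with finite second moment, independent of $M\ge1$ labeled pairs. There is a predictor based on $\widehat\nu$ and these pairs such that, for all $T\in\mathcal T_1(B)$ and $g\in\mathcal F(B)$,*
$$\mathbb E\|\widehat g-g\|_{L^2(\nu_T)}^2\le C\{\varepsilon_M^{\tau+1}+\mathbb E\,W_2^2(\widehat\nu,\nu_T)\}.$$

*Proof.* The zero predictor handles bounded $M$. Otherwise put $k=\lfloor(\log M)/(4A)\rfloor\ge1$ and $a=k^{-(\tau+1)/2}$.

The quadratic Wasserstein space over a Polish space is separable (Villani, 2009, Theorem 6.18). We may thus fix $T_1,T_2,\dots\in\mathcal T_1(B)$ whose laws are $W_2$-dense in $\{\nu_T:T\in\mathcal T_1(B)\}$.

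For each $i$, fix a maximal set $\mathcal G_i\subset\mathcal F(B)$ for which the functions $\Pi_k(g'\circ T_i)$, $g'\in\mathcal G_i$, are $a$-separated in $L^2(\mu)$. These functions lie in the unit ball of a space of dimension $|\Lambda_k|$. Hence
$$\log|\mathcal G_i|\le M^{1/4}\log(3/a).$$
By maximality and part 1 of Lemma C.1, $\mathcal G_i$ is a $Ca$-net of $\mathcal F(B)$ in $L^2(\nu_{T_i})$.

Choose the first $i$ for which $W_2(\nu_{T_i},\widehat\nu)$ is within $a$ of its infimum. Then $W_2(\nu_{T_i},\nu_T)\le2W_2(\widehat\nu,\nu_T)+a$. Differences of members of $\mathcal F(B)$ are $2$-Lipschitz, so (3) gives
$$\min_{g'\in\mathcal G_i}\|g'-g\|_{L^2(\nu_T)}\le Ca+4W_2(\widehat\nu,\nu_T).\tag{E.1}$$

Let $\widehat g$ be the first minimizer over $\mathcal G_i$ of
$$\frac1M\sum_{t\le M}\{g'(U_t)^2-2Y_tg'(U_t)\}.$$
Both selections are from fixed countable lists, so the predictor is Borel. Conditionally on $\widehat\nu$, the score has mean $\|g'-g\|_{L^2(\nu_T)}^2-\|g\|_{L^2(\nu_T)}^2$. Its centered summands are independent and sub-Gaussian with an absolute constant.

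The squared loss of $\widehat g$ exceeds the best squared loss in $\mathcal G_i$ by at most twice the largest score deviation. That deviation has expectation at most
$$C\sqrt{\log(2|\mathcal G_i|)/M}\le CM^{-3/8}\sqrt{\log(6/a)}\le Ca^2.$$
Together with (E.1), this proves the claim. ∎

### E.2 Completion

For $m=1$, the zero predictor gives the upper bounds of Theorems 1 and 4. For $m\ge2$, reserve $M=\lfloor m/2\rfloor$ labeled pairs and estimate the law from the remaining $N-M\ge N/2$ readings.

Propositions D.2 and E.1 then give the upper bound of Theorem 1, by a procedure that does not use $s$. Propositions D.3 and E.1 give the upper bound of Theorem 4. If the law is supplied, take $\widehat\nu=\nu_T$. The inclusion $\mathcal T_{\rm iso}\subset\mathcal T_1$ extends these bounds to nearly isometric sensors.

For the lower bounds, combine (B.7) with (B.5) or (B.6). The larger of two nonnegative terms is at least half their sum, and $R_{m,n}^2\le Q_{m,n}$. This proves Theorems 1 and 4 for both losses.

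Theorem 5 follows from Appendix B.5, Propositions D.2 and D.3, Jensen's inequality and $W_1\le W_2$. ∎
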